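\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\eps}{\epsilon}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\er}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title{\Large\bf On the backward stable evaluation of compositions and orbits of rational functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that every composition of real or complex rational functions of one variable can be evaluated in a way that is backward stable with respect to the argument. If $s$ is the sum of the degrees, then all computed intermediate values lie within relative distance $O(s\eps)$ of one exact orbit of the unperturbed functions, where $\eps$ is machine precision and $s\eps$ is small. The implied constant is absolute, and no hyperbolicity is assumed. An evaluation takes $O(s\log^2 s)$ operations in the standard model without underflow or overflow. It uses a table of polynomial size, stored in working precision, whose preparation is not counted. For almost every real quadratic map without an attracting cycle, a table of $O(\log(1/\eps))$ numbers and $14$ arithmetic operations per step produce orbits that stay within $O(\eps)$ of exact orbits for all time.
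\end{abstract}

\section{Introduction}

Polynomials and rational functions of high degree often arise as compositions
\begin{equation}\label{comp}
F=f_n\circ\cdots\circ f_1,\qquad \deg f_k=d_k\ge1,
\end{equation}
where the $f_k$ have coefficients in $\K=\R$ or $\K=\C$. The degree of $F$ is $N=d_1\cdots d_n$, while the length of its description is proportional to
\[
s=d_1+\cdots+d_n .
\]
For example, $f_k(x)=2x^2-1$ gives the Chebyshev polynomial $T_N$ with $N=2^n$. More generally, if all $f_k$ are equal, then evaluating $F$ means computing an orbit of a dynamical system.

Smoktunowicz, Smoktunowicz and Pawelec \cite{SSP} proved that evaluating $T_{2^n}$ in this way on $[-1,1]$ is backward stable with respect to $x$. In their definition the argument and the value may be perturbed, but the polynomial may not. Their bound holds to first order in the machine precision $\eps$, with the constant $N^2=4^n$. For other compositions direct evaluation can be far worse (see Section 5). Sufficient conditions for composing stable algorithms are given in \cite{Bor} and \cite{BNV}. They involve inequalities between condition numbers which (\ref{comp}) need not satisfy with modest constants.

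In dynamics the same question is called the shadowing problem: is a computed orbit close to an exact one? This is classical for hyperbolic systems, but it can fail when orbits return near a critical point. Hammel, Yorke and Grebogi \cite{HYG} conjectured that a typical computed orbit of a chaotic quadratic map is shadowed within about $\sqrt\eps$ for about $1/\sqrt\eps$ steps. The methods of \cite{HYG} and \cite{CP} verify individual orbits after they have been computed. Other results allow the shadowing orbit to belong to a nearby map (see \cite{CKY}, \cite{NY}). One can also follow the orbit of $x$ itself, at a precision that grows linearly with $n$ in the chaotic case (see \cite{Spa}).

We show that in one real or complex variable the difficulty can always be removed by changing the way the iterates are stored. The following definition covers both questions.

\begin{definition}\label{def}
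An exact orbit is a sequence $y_0,y_1,\ldots$ in $\K\cup\{\infty\}$ with $y_k=f_k(y_{k-1})$. An algorithm that computes $\tilde x_1,\ldots,\tilde x_n$ from $\tilde x_0=x$ is backward stable along the orbit, with constant $L$, if for every input and all admissible rounding errors there is an exact orbit such that
\begin{equation}\label{stab}
\tilde x_k=e^{\theta_k}y_k,\qquad \theta_k\in\K,\quad |\theta_k|\le L\eps,\qquad k=0,\ldots,n.
\end{equation}
\end{definition}

The cases $k=0$ and $k=n$ give $\tilde x_n=e^{\theta_n}F(e^{-\theta_0}x)$. This is the property studied in \cite{SSP}, also called mixed forward--backward stability. We do not discard terms of order $\eps^2$ anywhere.

Three algorithms will be discussed.

\begin{itemize}
\item {\bf Algorithm I (Direct)}\\
$\tilde x_k=f_k(\tilde x_{k-1})$ for $k=1,\ldots,n$.

\item {\bf Algorithm II (Anchored)}\\
Store the $k$th iterate as an unevaluated sum $\alpha+h$. Here $h$ is a floating point number, and $\alpha$ is an almost nearest point of a finite set built from the critical values of $f_k\circ\cdots\circ f_1$. Compute the next offset from a factored form of $f_{k+1}-\alpha'$, where $\alpha'$ is the next such point. The details are in Section 4.1.

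\item {\bf Algorithm III (Quadratic)}\\
Let every $f_k$ equal $f(x)=ax^2-1$, where $0<a\le2$, and let $0<|x|<1$. Put $c_i=f^i(0)$. Store the signs of the $c_i$ and the rounded values $p_i$ of $|c_i|$.\\
$i=0;\quad j=1;\quad w=|x|;\quad t=w/(1-w).$\\
For $k=1,2,\ldots$ do:
\begin{enumerate}
\item $t=t\,(w+p_i)/(w+p_j);\quad i=i+1;\quad j=j+1.$
\item If $c_ic_j<0$, then:\\
$D=t\,p_j-p_i$; \ if $|D|<\eps p_i$, then $D=\eps p_i$;\\
if $D>0$, then $t=D/(p_i+p_j)$ and $i=0$;\\
if $D<0$, then $t=t\,(p_i+p_j)/|D|$ and $j=0$.
\item $w=(p_i+t\,p_j)/(1+t);\quad \tilde x_k=\operatorname{sign}(c_i+c_j)\,w.$
\end{enumerate}
\end{itemize}

Our main result, Theorem \ref{main}, says that Algorithm II satisfies (\ref{stab}) with $L=O(s)$ for every composition, provided that $\eps\max_k d_k$ is below an absolute constant. The bound does not depend on the coefficients or on $x$. For factors of bounded degree at least two, it gives $L=O(\log N)$. The algorithm takes $O(s\log^2s)$ operations. It uses a table of size polynomial in $s$, prepared once for all $x$. We do not bound the cost of preparing this table in general.

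Algorithm III is a much simpler realization of the same principle for the logistic family, written in the form $ax^2-1$. It has $L=30n+6$ for every parameter (Theorem \ref{quad}). For almost every parameter without an attracting cycle, small $\eps$, and $\eps\le|x|\le1-\eps$, its whole infinite output is within $O(\eps)$ of an exact orbit, and it reads only $O(\log(1/\eps))$ table entries (Theorem \ref{forever}). These two constants depend on the parameter. In the same error model, Algorithm I can leave every exact orbit by at least a constant multiple of $\log^{-2}(1/\eps)$ within $O(\log(1/\eps))$ steps (Theorem \ref{direct}).

Several ingredients have earlier sources. Storing an orbit as an offset from an accurately computed reference orbit is Martin's method for drawing the Mandelbrot set \cite{Mar}. Switching the reference point during the iteration is known in that setting as rebasing, and is attributed to Zhuoran. We know of no backward error theorem for these methods, and our results concern the argument rather than the parameter. The intervals used in Algorithm III are those of Hofbauer's tower \cite{Hof}, and Lemma \ref{interval} is a case of the classical expansion of cross-ratios (see \cite{MS}). The two search procedures in Section 4.1 adapt standard ideas of approximate nearest neighbour searching (see \cite{HP}) to rounded arithmetic.

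Section 2 fixes the model and recalls the facts that we use. In Section 3 we bound the effect of moving the last point of an exact orbit. Section 4 contains the error analyses of Algorithms II and III, and Section 5 compares them with Algorithm I.

\section{Preliminaries}

We use the standard model without underflow or overflow (see \cite{Hig}). Each real arithmetic operation returns its exact result multiplied by $1+\delta$, where $\delta$ is arbitrary subject to $|\delta|\le\eps$. A real constant $t$ is stored as $\fl(t)=t(1+\delta)$ with $|\delta|\le\eps$. The input, comparisons, absolute values and changes of sign are exact. Comparisons, operations on indices and table look-ups have unit cost.

Complex numbers are stored as pairs of reals. Complex multiplication and division then have relative error $O(\eps)$ in modulus \cite[Lemma 3.5]{Hig}. We write
\[
\|z\|=\max(|\re z|,|\im z|),
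\]
and $\dist$ denotes Euclidean distance, with the point $\infty$ ignored.

Let $t_1<\cdots<t_m$ be real constants, and put $t_0=-\infty$, $t_{m+1}=+\infty$. Given a computed number $u$, bisection finds an index $i$ with $\fl(t_i)\le u<\fl(t_{i+1})$ in $O(\log 2m)$ comparisons. This works even if rounding has disturbed the order of the list. For $\eps\le1/2$ we then have
\begin{equation}\label{bis}
t_i-2\eps|u|\le u\le t_{i+1}+2\eps|u| .
\end{equation}
Indeed, if $u<t_i$, then $t_i-u\le\eps|t_i|\le\eps|u|/(1-\eps)$. The other side is similar.

We need Koebe's one-quarter theorem in the following form (see \cite{Dur}). If $g$ is holomorphic, injective and nowhere zero on the open disc with centre $u$ and radius $r$, then
\begin{equation}\label{koebe}
|g'(u)|\le 4|g(u)|/r .
\end{equation}

For the composition (\ref{comp}) define subsets of the Riemann sphere by
\begin{equation}\label{P}
P_0=\{0,\infty\},\qquad
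P_k=\{0,\infty\}\cup f_k(P_{k-1})\cup\{\mbox{critical values of }f_k\}.
\end{equation}
A rational function of degree $d$ has at most $2d-2$ critical values, so $|P_k|\le2s+2$. Put $F_{j,k}=f_k\circ\cdots\circ f_{j+1}$, with $F_{k,k}$ the identity. By induction, $P_k$ contains $F_{j,k}(P_j)$ and all critical values of $F_{j,k}$. Thus a composition has only $O(s)$ critical values, although it may have exponentially many critical points.

Now let $f(x)=ax^2-1$ with $0<a\le2$. It maps both $[-1,1]$ and $[-\beta,\beta]$ into themselves, where $\beta=(1+\sqrt{1+4a})/(2a)\ge1$ is its positive fixed point. Let $\ell_m$ be the largest length of a subinterval of $[-\beta,\beta]$ on which $f^m$ is monotone. We shall use the condition
\begin{equation}\label{H}
\ell_m\le K\lambda^m,\qquad |c_m|\ge\frac1{Km^2}\qquad(m\ge1),
\end{equation}
where $K\ge1$ and $0<\lambda<1$ may depend on $a$.

The parameters for which $f$ has no attracting cycle form a set of positive Lebesgue measure \cite{Jak}. Condition (\ref{H}) holds for almost all of them, by the following two results. Avila and Moreira \cite[Theorems A and B]{AM} proved that almost all of them satisfy
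\[
\liminf_{m\to\infty}\frac{\log|(f^m)'(c_1)|}{m}>0,\qquad
\limsup_{m\to\infty}\frac{-\log|c_m|}{\log m}=1 .
\]
The first inequality is the Collet--Eckmann condition. Nowicki \cite{Now} proved that for S-unimodal maps, which include quadratic maps, it implies exponential decay of $\ell_m$.

\section{Bounds for perturbations of exact orbits}

The first lemma identifies the harmless errors. They are those that are small compared with the distance to $P_k$.

\begin{lemma}\label{pull}
Let $y_0,\ldots,y_k$ be an exact orbit with $y_k\ne\infty$. Assume that $y'\in\K$ and
\[
|y'-y_k|\le\tau\dist(y_k,P_k),\qquad 0\le\tau\le1/2 .
\]
Then there is an exact orbit $y'_0,\ldots,y'_k$ with $y'_k=y'$ and
\[
y'_j=e^{\theta_j}y_j,\qquad\theta_j\in\K,\quad|\theta_j|\le8\tau,\qquad j=0,\ldots,k .
\]
\end{lemma}

\begin{proof}
Let $r=\dist(y_k,P_k)$. If $r=0$ there is nothing to prove. Otherwise let $U$ be the open disc with centre $y_k$ and radius $r$. It contains no critical value of $F_{0,k}$, so $F_{0,k}$ has an inverse branch $g_0$ on $U$ with $g_0(y_k)=y_0$.

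Put $g_j=F_{0,j}\circ g_0$. Since $F_{j,k}\circ g_j$ is the identity, $g_j$ is injective. Since $F_{j,k}(P_j)\subset P_k$, it omits $P_j$, and in particular $0$ and $\infty$.

Set $y'_j=g_j(y')$. Every point $u$ of the segment from $y_k$ to $y'$ is the centre of a disc of radius $r/2$ contained in $U$. Hence $|g_j'(u)/g_j(u)|\le8/r$ by (\ref{koebe}). Integration along the segment gives the bound on $\theta_j$.

If $\K=\R$, then $u\mapsto\overline{g_0(\bar u)}$ is an inverse branch with the same value at $y_k$, so it equals $g_0$. Therefore all $g_j$ are real on the segment, and all $\theta_j$ are real.
\end{proof}

For real quadratic maps, two critical values at a time will suffice. For an open interval $J=(l,r)$ and $y,y'\in J$ define
\[
t_J(y)=\frac{y-l}{r-y},\qquad
\rho_J(y,y')=\left|\log\frac{t_J(y')}{t_J(y)}\right|
=\left|\int_y^{y'}\Bigl(\frac1{u-l}+\frac1{r-u}\Bigr)du\right| .
\]
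Exchanging the roles of the endpoints replaces $t_J$ by $1/t_J$ and does not change the metric $\rho_J$.

\begin{lemma}\label{interval}
Let $y,y'\in J$ and $f(x)=ax^2-1$ with $a>0$. Then
\begin{description}
\item[(i)] $\rho_{J'}(y,y')\le\rho_J(y,y')$ if $J\subset J'$,
\item[(ii)] $|y-y'|\le\frac14|J|\,\rho_J(y,y')$,
\item[(iii)] $\bigl|\log\frac{y'-\xi}{y-\xi}\bigr|\le\rho_J(y,y')$ for every real $\xi\notin J$,
\item[(iv)] $\rho_J(y,y')\le\rho_{f(J)}(f(y),f(y'))$ if $0\notin J$.
\end{description}
\end{lemma}

\begin{proof}
The integrand decreases when $J$ grows. It is at least $4/|J|$ and at least $1/|u-\xi|$. This proves (i)--(iii). In (iv) we may assume by symmetry that $0\le l<r$. Then
\begin{equation}\label{tmap}
t_{f(J)}(f(y))=\frac{y^2-l^2}{r^2-y^2}=t_J(y)\,\frac{y+l}{y+r}.
\end{equation}
Both factors on the right are positive and increasing in $y$, which gives (iv).
\end{proof}

\section{Error analysis}

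\subsection{Error analysis of Algorithm II}

In this subsection all implied constants are absolute, and $\eps\max_kd_k$ is assumed to be below a sufficiently small absolute constant.

Let $A\subset\K$ be finite. A \emph{pair} $(\alpha,h)$ consists of a point $\alpha\in A$, stored by its index, and a computed number $h\in\K$. It represents the exact sum $z=\alpha+h$. We call the pair \emph{adapted} to $A$ if
\begin{equation}\label{adapt}
\|h\|\le14\,\|z-\alpha'\|\qquad\mbox{for all }\alpha'\in A .
\end{equation}
In that case $\|\alpha-\alpha'\|\le15\|z-\alpha'\|$, and hence
\begin{equation}\label{diff}
\fl\bigl(h+\fl(\alpha-\alpha')\bigr)=(z-\alpha')(1+O(\eps))\qquad\mbox{for all }\alpha'\in A .
\end{equation}
Here and below, a difference of two constants is a single table entry, obtained by rounding the exact difference.

We need three procedures. The first one makes a pair adapted, at the price of slightly moving the point that it represents.

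\begin{lemma}\label{move}
Let $B\subset\K$ have $m$ points. With a table of size polynomial in $m$, any pair $(\alpha,h)$ with $\alpha\in B$ can be transformed in $O(\log2m)$ operations into a pair $(b,h')$ adapted to $B$ such that
\[
\|(b+h')-(\alpha+h)\|=O(\eps)\|h\| .
\]
\end{lemma}

\begin{proof}
We treat $\K=\C$. For $\K=\R$, omit the imaginary parts. For all distinct $b,b'\in B$ draw the lines
\[
\re z=\re b\pm\tfrac12\|b-b'\|,\qquad \im z=\im b\pm\tfrac12\|b-b'\| .
\]
They divide the plane into $O(m^4)$ closed rectangles, some of them unbounded. For each rectangle $R$ choose an interior point $z_R$, and a point $b_R\in B$ nearest to $z_R$ in the norm $\|\cdot\|$. We claim that
\begin{equation}\label{cell}
\|z-b_R\|\le3\|z-b'\|\qquad(z\in R,\ b'\in B).
\end{equation}
Let $\sigma=\|b_R-b'\|>0$. The open square $\{u:\|u-b'\|<\sigma/2\}$ does not contain $z_R$, by the choice of $b_R$. Its sides lie on our lines, so it is disjoint from $R$. Thus $\|z-b'\|\ge\sigma/2$ for $z\in R$, and (\ref{cell}) follows from the triangle inequality.

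We store the indices of the $b_R$, the differences of points of $B$, and the position of each line relative to each point of $B$.

Let $z=\alpha+h$. Locate $\re h$ and $\im h$ by bisection among the positions of the lines relative to $\alpha$. By (\ref{bis}), this gives a rectangle $R$ containing a point $z^*$ with $\|z^*-z\|\le2\eps\|h\|$. Put $b=b_R$. By (\ref{cell}), $\|\alpha-b\|\le4\|z^*-\alpha\|=O(\|h\|)$. Therefore the computed number $g=\fl(h+\fl(\alpha-b))$ satisfies
\[
\|g-(z^*-b)\|=O(\eps)\|h\| .
\]

Let $g^*$ be obtained from $g$ by applying $u\mapsto\min(\max(u,u_-),u_+)$ to each coordinate, where $u_-\le u_+$ are the corresponding bounds of the rectangle $R-b$. This map does not increase distances and fixes $z^*-b$. Hence
\begin{equation}\label{clip}
b+g^*\in R,\qquad \|b+g^*-z\|=O(\eps)\|h\|,\qquad\|g^*\|=O(\|h\|).
\end{equation}

The algorithm computes $h'$ from $g$ by the same formula, using the stored bounds. The increasing functions $u\mapsto u\pm\eps|u|$ commute with $\min$ and $\max$, so $\|h'-g^*\|\le\eps\|g^*\|$. Together with (\ref{clip}), this gives the error bound. Finally, (\ref{cell}) yields
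\[
\|g^*\|\le3\|b+h'-b'\|+3\eps\|g^*\|\qquad(b'\in B).
\]
Thus $\|h'\|\le4\|b+h'-b'\|$, and the pair is adapted.
\end{proof}

Let $\pi(z)=\re z$ if $\K=\R$, and $\pi(z)=z$ if $\K=\C$. Define
\[
A_k=\pi(P_k\cap\C),\qquad
B_k=A_{k-1}\cup\pi\bigl(f_k^{-1}(A_k\cup\{\infty\})\cap\C\bigr),
\]
where preimages are taken in the Riemann sphere. Then $0\in A_k$, $|A_k|=O(s)$, $|B_k|=O(s^2)$, and
\begin{equation}\label{AP}
\dist(z,A_k)\le\dist(z,P_k)\qquad(z\in\K).
\end{equation}
The second procedure computes the offset of the next iterate from any prescribed point of $A_k$.

\begin{lemma}\label{prod}
Let $z$ be represented by a pair adapted to $B_k$. With a table of size polynomial in $s$, one can decide in $O(d_k)$ operations whether $z$ is a pole of $f_k$. If it is not, then for any $\alpha\in A_k$ one can compute $f_k(z)-\alpha$ with relative error $O(d_k\eps)$ in $O(d_k)$ operations.
\end{lemma}

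\begin{proof}
Write
\[
f_k(z)-\alpha=\gamma\,\frac{\prod_\zeta(z-\zeta)}{\prod_\omega(z-\omega)},
\]
where $\zeta$ and $\omega$ run over the finite zeros and poles with multiplicity. There are at most $d_k$ of each, and their images under $\pi$ belong to $B_k$. We store the nonzero constant $\gamma$.

If $\K=\C$, then (\ref{diff}) gives each factor with relative error $O(\eps)$. If $\K=\R$, the same holds for the real factors. The remaining factors occur in conjugate pairs, with products of the form $(z-\re\zeta)^2+(\im\zeta)^2$. Such a sum also has relative error $O(\eps)$, by (\ref{diff}) and because its terms are nonnegative.

In particular, a computed factor vanishes exactly when the true factor does, which detects the poles. The remaining $O(d_k)$ multiplications and divisions contribute a relative error $O(d_k\eps)$.
\end{proof}

The third procedure finds a suitable point of $A_k$ without trying all of them.

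\begin{lemma}\label{search}
Let $A\subset\K$ have $m$ points and let $v\in\K$. Assume that for any $\alpha\in A$ we can request a number $w_\alpha\in\K$ with $\|w_\alpha-(v-\alpha)\|\le\|v-\alpha\|/100$. Using $O(\log2m)$ requests and $O(\log^22m)$ other operations, one can find $\alpha\in A$ such that
\[
\|v-\alpha\|\le12\min_{\alpha'\in A}\|v-\alpha'\|
\]
and $(\alpha,w_\alpha)$ is adapted to $A$. The table depends only on $A$ and has size polynomial in $m$.
\end{lemma}

\begin{proof}
A \emph{block} is the intersection of $A$ with a closed rectangle. All rectangles and squares here have sides parallel to the axes. A block is described by four indices in the sorted lists of real and imaginary parts of $A$. For each nonempty block $S$ choose a closed square $Q_S$ of least side, possibly zero, that contains at least half of $S$. Choose also a pivot in $S\cap Q_S$. For each of the $O(m^4)$ descriptions we store the pivot, or the fact that the block is empty. We also store the differences of points of $A$.

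Start with $S=A$. In each round let $\alpha$ be the pivot of $S$, and request $w=w_\alpha$. If $w=0$, then $v=\alpha$ and we are done. Otherwise put
\[
r=\|w\|,\qquad Q(t)=\{z:\|z-\alpha-w\|\le tr\}.
\]
Compute $\re w\pm r/8$ and $\im w\pm r/8$. Locate these numbers by bisection among the coordinates of $A-\alpha$, and discard the points of $S$ outside the resulting ranges of indices. By (\ref{bis}), all errors in these comparisons are $O(\eps r)$. So the remaining block $S'$ satisfies
\[
S\cap Q(1/10)\subset S'\subset S\cap Q(1/6).
\]

Suppose that $Q(1/6)$ contains more than half of $S$. Then it meets $Q_S$, and the side of $Q_S$ is at most $r/3$. Since $\alpha\in Q_S$, we get $r\le r/3+r/6$, which is false. Hence $|S'|\le|S|/2$, and the block becomes empty after at most $1+\log_2m$ rounds.

Let $\alpha^*\in A$ minimize $\|v-\alpha^*\|$, and call the minimum $\sigma$. In the round in which $\alpha^*$ is discarded, it lies outside $Q(1/10)$. The pivot $\alpha$ of that round therefore satisfies
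\[
\sigma\ge\frac r{10}-\frac{\|v-\alpha\|}{100}\ge0.089\,\|v-\alpha\| .
\]
We return the pivot with the least $\|w_\alpha\|$ over all rounds. For this pivot,
\[
\|v-\alpha\|\le\frac{1.01}{0.99\cdot0.089}\,\sigma\le12\sigma .
\]
Consequently $\|w_\alpha\|\le12.12\,\sigma$, while $\|\alpha+w_\alpha-\alpha'\|\ge0.88\,\sigma$ for all $\alpha'\in A$. This proves (\ref{adapt}).
\end{proof}

We can now specify Algorithm II. Its state after step $k$ is a point $z_k$, which is either $\infty$ or represented by a pair adapted to $A_k$. Initially $z_0=x$ is represented by $(0,x)$. Step $k$ is as follows.
\begin{enumerate}
\item Apply Lemma \ref{move} with $B=B_k$ to $z_{k-1}$, and call the resulting point $z'_{k-1}$. If $z_{k-1}=\infty$, put $z'_{k-1}=\infty$.
\item Let $v_k$ denote the exact value $f_k(z'_{k-1})$. If $z'_{k-1}$ is $\infty$ or a pole of $f_k$, then $v_k$ is a known element of $A_k\cup\{\infty\}$, and we take $z_k=v_k$, stored as $(v_k,0)$ or as $\infty$. Otherwise apply Lemma \ref{search} to $A_k$ and $v_k$, answering the requests by Lemma \ref{prod}. The resulting pair represents $z_k$.
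\item If $z_k$ is represented by $(\alpha,h)$, output $\tilde x_k=\fl(h+\fl(\alpha))$. If $z_k=\infty$, output $\infty$.
\end{enumerate}

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $f_1,\ldots,f_n$ be nonconstant rational functions over $\K=\R$ or $\C$, whose degrees $d_k$ have sum $s\ge2$. Assume that $\eps\max_kd_k\le c$. Then, for all inputs $x\in\K$, Algorithm II is backward stable along the orbit with
\[
L=Cs .
\]
It performs $O(s\log s+n\log^2s)$ operations. Its table is independent of $x$ and consists of $s^{O(1)}$ indices and numbers rounded to working precision.
\end{theorem}

\begin{proof}
For small $c$, Lemma \ref{prod} provides the accuracy required in Lemma \ref{search}. Also $A_{k-1}\subset B_k$. So every step is well defined. Step $k$ costs $O(d_k\log s+\log^2s)$ operations, and each of the $n$ steps needs a table of size polynomial in $s$.

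By Lemma \ref{move}, (\ref{adapt}) and (\ref{AP}),
\begin{equation}\label{e1}
|z'_{k-1}-z_{k-1}|\le C_1\eps\,\dist(z_{k-1},P_{k-1}).
\end{equation}
By Lemmas \ref{prod} and \ref{search} and (\ref{AP}),
\begin{equation}\label{e2}
|z_k-v_k|\le C_2d_k\eps\,\dist(v_k,P_k).
\end{equation}
Here $C_1$ and $C_2$ are absolute. If a point in (\ref{e1}) or (\ref{e2}) is infinite, the two points being compared are equal. Choose $c$ so that $C_1c\le1/2$ and $C_2c\le1/2$.

We construct by induction an exact orbit of length $k$ that ends at $z_k$. For $k=0$ it consists of $x$. Given such an orbit ending at $z_{k-1}$, use Lemma \ref{pull} and (\ref{e1}) to move its last point to $z'_{k-1}$. Append $v_k$. Then use Lemma \ref{pull} and (\ref{e2}) to move the last point to $z_k$. Together these moves multiply each earlier point by some $e^\theta$ with $|\theta|\le8(C_1+C_2d_k)\eps$.

The point with index $k$ equals $z_k$ at the end of stage $k$. Hence the final orbit $y_0,\ldots,y_n$ satisfies
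\[
z_k=e^{\theta'_k}y_k,\qquad|\theta'_k|\le8\eps\sum_{j=k+1}^n(C_1+C_2d_j)=O(s\eps).
\]
Since $0\in A_k$, formula (\ref{diff}) gives $\tilde x_k=z_k(1+O(\eps))$. This proves (\ref{stab}).
\end{proof}

Taking all $f_k$ equal, we obtain a shadowing statement with no assumption on the dynamics.

\begin{corollary}
Let $f$ be any rational map of degree $d\ge2$, and let $0<\sigma\le1$. Given its table, Algorithm II with $\log_2(nd/\sigma)+O(1)$ bits of precision computes, from any starting point, $n$ iterates that lie within relative distance $\sigma$ of one exact orbit of $f$.
\end{corollary}

\subsection{Error analysis of Algorithm III}

Here $f(x)=ax^2-1$ and $\eps\le1/100$. Put $\eta=-\log(1-\eps)\le1.01\eps$. The symbol $\er m$ denotes a positive factor whose logarithm has modulus at most $m\eta$.

\begin{theorem}\label{quad}
Let $0<a\le2$ and $\eps\le1/100$. For $0<|x|<1$, the first $n$ steps of Algorithm III are backward stable along the orbit with
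\[
L=30n+6 .
\]
Each step takes at most $14$ floating point operations, and only the rounded values of $c_0,\ldots,c_{n+1}$ are needed.
\end{theorem}

\begin{proof}
The three parts of a step take $4$, at most $6$, and $4$ operations. An index grows by at most one in each step.

Since $f$ is even, we may assume that $x<0$. A state $(i,j,t)$ with $t>0$ represents the point
\[
z=\frac{c_i+tc_j}{1+t}
\]
of the open interval with endpoints $c_i$ and $c_j$. Thus $t=(z-c_i)/(c_j-z)$ is the coordinate used in Section 3. Let $J_k$ and $z_k$ be the interval and the point after step $k$.

Initially $J_0=(-1,0)$. Part 1 of step $k+1$ replaces $J_k$ by $f(J_k)$. If $0\in f(J_k)$, part 2 keeps one of the two components of $f(J_k)\setminus\{0\}$. By induction the intervals are nonempty, and
\begin{equation}\label{nest}
0\notin J_k,\qquad J_{k+1}\subset f(J_k).
\end{equation}

We first bound the error of one step. Write $p=|c_i|$ and $q=|c_j|$ for the exact current values. Part 3 involves no subtraction, so
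\begin{equation}\label{out}
\tilde x_k=z_k\er5 .
\end{equation}
This also holds for $k=0$, by Lemma \ref{interval}(iii), because $\rho_{J_0}(x,z_0)\le2\eta$. By (\ref{tmap}), the coordinate of $f(z_k)$ in $f(J_k)$ is $t(|z_k|+p)/(|z_k|+q)$. Part 1 computes it with a factor $\er{14}$.

Suppose that part 2 is executed, and let $t$ be the value on entry. The subtraction gives $D=(\hat tq-p)\er2$ with $\hat t=t\er3$. The computed threshold is $\eps p\er2$. If $|D|$ is below the threshold, then $|\hat tq/p-1|\le1.05\eps$. In that case we redefine $\hat t=(1+\eps)p/q$, which changes $\hat t$ by a factor $\er3$. In both cases the final $D$ satisfies
\begin{equation}\label{cut}
D=(\hat tq-p)\er2,\qquad\hat t=t\er6,\qquad|\hat tq-p|\ge\eps p/2 .
\end{equation}

Let $\hat z\in f(J_k)$ be the point with coordinate $\hat t$. If $D>0$, it lies between $0$ and $c_j$, and its coordinate in that interval is $(\hat tq-p)/(p+q)$. If $D<0$, it lies between $c_i$ and $0$, with coordinate $\hat t(p+q)/(p-\hat tq)$. In the latter case $\hat t$ was not redefined. The algorithm computes these two coordinates with factors $\er5$ and $\er9$, respectively. Therefore
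\begin{equation}\label{hat}
\hat z\in J_{k+1},\qquad\rho_{J_{k+1}}(\hat z,z_{k+1})\le9\eta .
\end{equation}
By Lemma \ref{interval}(i), whether or not part 2 is executed,
\begin{equation}\label{step}
\rho_{f(J_k)}\bigl(f(z_k),z_{k+1}\bigr)\le(14+6+9)\eta\le30\eps .
\end{equation}

Now we pull these errors back. For $k\le n$ let
\[
H_{k,n}=\{y: f^m(y)\in J_{k+m}\mbox{ for }0\le m\le n-k\}.
\]
By (\ref{nest}), this is an interval which $f^{n-k}$ maps bijectively onto $J_n$, and $f^{n-k+1}$ is monotone on it. Let $y_{k,n}\in H_{k,n}$ be the point mapped to $z_n$.

Both $y_{k,n}$ and $y_{k,n+1}$ belong to $H_{k,n}$. Their images under $f^{n-k+1}$ are $f(z_n)$ and $z_{n+1}$. Hence (\ref{step}) and repeated use of Lemma \ref{interval}(iv) give
\begin{equation}\label{back}
\rho_{H_{k,n}}(y_{k,n},y_{k,n+1})\le30\eps .
\end{equation}
Since $H_{k,n}\subset J_k$ and $y_{k,k}=z_k$, summation yields
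\begin{equation}\label{sum}
\rho_{J_k}(z_k,y_{k,n})\le30(n-k)\eps .
\end{equation}
The sequence $y_{0,n},\ldots,y_{n,n}$ is an exact orbit. The theorem follows from (\ref{out}), (\ref{sum}) and Lemma \ref{interval}(iii) with $\xi=0$.
\end{proof}

Under condition (\ref{H}), neither the absolute error nor the table grows with time.

\begin{theorem}\label{forever}
Assume that $f(x)=ax^2-1$ satisfies (\ref{H}), as it does for almost every $a\in(0,2]$ without an attracting cycle. Let $\eps\le1/100$ satisfy $e^{60\eps}\le1/\lambda$, and let $M$ be the least integer $M\ge2$ such that
\begin{equation}\label{M}
6K^3M^4\lambda^{M/2}<\eps .
\end{equation}
Thus $M=O(\log(1/\eps))$ for fixed $a$. Run Algorithm III indefinitely from any $x$ with $\eps\le|x|\le1-\eps$. Then, for all admissible rounding errors,
\begin{description}
\item[(i)] there is an infinite exact orbit $(y_k)$ of $f$ such that
\[
|\tilde x_k-y_k|\le\Bigl(6+\frac{8K}{1-\lambda}\Bigr)\eps\qquad\mbox{for all }k\ge0,
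\]
\item[(ii)] the indices $i$ and $j$ never exceed $M$.
\end{description}
\end{theorem}

\begin{proof}
We keep the notation of the previous proof. Since $|H_{k,n}|\le\ell_{n-k+1}$, inequality (\ref{back}) and Lemma \ref{interval}(ii) give
\[
|y_{k,n}-y_{k,n+1}|\le8\eps K\lambda^{n-k+1}.
\]
So the limits $y_k=\lim_{n\to\infty}y_{k,n}$ exist, form an exact orbit, and satisfy $|z_k-y_k|\le8K\eps/(1-\lambda)$. Together with (\ref{out}) and $|z_k|\le1$, this proves {\bf (i)}.

To prove {\bf (ii)}, suppose that an index first reaches $M+1$ in step $n+1$. Then it equals $M$ after step $n$. Either it was last reset to $0$ in step $k=n-M\ge1$, or it has never been reset, in which case we put $k=0$. In both cases $M-1\le n-k\le M$.

Let $\xi$ be the endpoint of $J_k$ to which this index refers. Then $f^m(\xi)$ is an endpoint of $J_{k+m}$ for $0\le m\le n-k$, so $\xi$ is an endpoint of $H_{k,n}$. Hence $|y_{k,n}-\xi|\le K\lambda^M$. By (\ref{sum}) and Lemma \ref{interval}(iii),
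\begin{equation}\label{upper}
|z_k-\xi|\le e^{30M\eps}K\lambda^M\le K\lambda^{M/2}.
\end{equation}

We now bound the same distance from below. If $k=0$, then $\xi\in\{0,-1\}$, and the assumption on $x$ gives $|z_0-\xi|\ge\eps/2$.

If $k\ge1$, then $\xi=0$ and part 2 was executed in step $k$. The indices on entry to it were between $1$ and $M$, so $1/(KM^2)\le p,q\le1$. Put $\Delta=|\hat tq-p|$. By (\ref{cut}), $\Delta\ge\eps p/2$. Since $1+\hat t\le(2+\Delta)/q$, we have
\[
|\hat z|=\frac{\Delta}{1+\hat t}\ge\frac{q\Delta}{2+\Delta}\ge\frac{\eps pq}5 .
\]
By (\ref{hat}) and Lemma \ref{interval}(iii), $|z_k|\ge\eps pq/6$.

In both cases $|z_k-\xi|\ge\eps/(6K^2M^4)$. With (\ref{upper}), this contradicts (\ref{M}).
\end{proof}

The table in Theorem \ref{forever} is cheap to prepare. We have $|f'|\le4$ on $[-1,1]$ and $|c_m|\ge1/(KM^2)$ for $1\le m\le M$. It is therefore enough to perform $M$ steps of direct iteration once, with $2M+\log_2(KM^2/\eps)+O(1)=O(\log(1/\eps))$ bits.

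\section{Comparison with Algorithm I}

We finish with two proved examples. No numerical experiments are reported.

First let $n\ge2$, $f_1(x)=\cdots=f_{n-1}(x)=(x-1)^2+1$ and $f_n(x)=x-1$. Then $F(x)=(x-1)^N$ with $N=2^{n-1}$. Take $x=5/4$, and use binary arithmetic with rounding to nearest even. The exact iterate with index $n-1$ is $1+2^{-2^n}$. With fewer than $2^n$ bits of precision, Algorithm I obtains $1$ there and returns $0$. Then (\ref{stab}) forces $y_0=1$, so $L\eps\ge\log(5/4)$. Thus direct evaluation needs exponentially many bits to achieve a small backward error. By Theorem \ref{main}, Algorithm II achieves any fixed backward error with $\log_2n+O(1)$ bits.

The second example is a quantitative form of the known failure of shadowing near a critical point (see \cite{HYG}, \cite{NY}). It concerns the errors permitted by the standard model, rather than a particular rounding rule.

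\begin{theorem}\label{direct}
Assume that $f(x)=ax^2-1$ satisfies (\ref{H}), that $a<2$, and that $\eps\le\min(1/100,\beta-1)$. Let $M$ be given by (\ref{M}), and let $|x|\le\sqrt\eps/4$. Then there are admissible rounding errors in Algorithm I such that every real exact orbit satisfies
\[
\max_{1\le k\le M}|\tilde x_k-y_k|\ge\frac1{KM^2}.
\]
\end{theorem}

\begin{proof}
Let the first subtraction have relative error $\eps$, and let all other operations be exact. Then $-\beta\le\tilde x_1\le-1-\eps/2$, while $y_1\ge-1=c_1$. Let $I_k$ be the closed interval between $\tilde x_k$ and $y_k$, so that $c_1\in I_1$.

Suppose that $|I_k|<1/(KM^2)$ for $1\le k\le M$. If $c_k\in I_k$ for such a $k$, then $0\notin I_k$ by (\ref{H}). So $f$ is monotone on $I_k$, and $I_{k+1}=f(I_k)$ contains $c_{k+1}$. By induction, $f^M$ is monotone on $I_1\supset[\tilde x_1,-1]$. Hence $\eps/2\le\ell_M\le K\lambda^M$, contrary to (\ref{M}).
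\end{proof}

The lower bound has order $\log^{-2}(1/\eps)$. Consequently, in the standard model, multiplying the number of bits in Algorithm I by a fixed factor cannot provide the $O(\eps)$ guarantee that Algorithm III has in working precision.

\begin{thebibliography}{99}

\bibitem{AM} A. Avila, C. G. Moreira, Statistical properties of unimodal maps: the quadratic family, \emph{Ann. of Math.} 161 (2005), 831--881.

\bibitem{BNV} C. Beltr\'an, V. Noferini, N. Vannieuwenhoven, When can forward stable algorithms be composed stably?, arXiv:2109.10610.

\bibitem{Bor} F. Bornemann, A model for understanding numerical stability, arXiv:math/0503100.

\bibitem{CP} S.-N. Chow, K. J. Palmer, On the numerical computation of orbits of dynamical systems: the one-dimensional case, \emph{J. Dynam. Differential Equations} 3 (1991), 361--379.

\bibitem{CKY} E. M. Coven, I. Kan, J. A. Yorke, Pseudo-orbit shadowing in the family of tent maps, \emph{Trans. Amer. Math. Soc.} 308 (1988), 227--241.

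\bibitem{Dur} P. L. Duren, \emph{Univalent Functions}, Springer, 1983.

\bibitem{HYG} S. M. Hammel, J. A. Yorke, C. Grebogi, Do numerical orbits of chaotic dynamical processes represent true orbits?, \emph{J. Complexity} 3 (1987), 136--145.

\bibitem{HP} S. Har-Peled, \emph{Geometric Approximation Algorithms}, Amer. Math. Soc., 2011.

\bibitem{Hig} N. J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.

\bibitem{Hof} F. Hofbauer, On intrinsic ergodicity of piecewise monotonic transformations with positive entropy, \emph{Israel J. Math.} 34 (1979), 213--237.

\bibitem{Jak} M. V. Jakobson, Absolutely continuous invariant measures for one-parameter families of one-dimensional maps, \emph{Comm. Math. Phys.} 81 (1981), 39--88.

\bibitem{Mar} K. I. Martin, SuperFractalThing maths, online note, 2013.

\bibitem{MS} W. de Melo, S. van Strien, \emph{One-Dimensional Dynamics}, Springer, 1993.

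\bibitem{Now} T. Nowicki, A positive Liapunov exponent for the critical value of an S-unimodal mapping implies uniform hyperbolicity, \emph{Ergodic Theory Dynam. Systems} 8 (1988), 425--435.

\bibitem{NY} H. E. Nusse, J. A. Yorke, Is every approximate trajectory of some process near an exact trajectory of a nearby process?, \emph{Comm. Math. Phys.} 114 (1988), 363--379.

\bibitem{SSP} Alicja Smoktunowicz, Agata Smoktunowicz, E. Pawelec, On the accuracy and stability of algorithms most commonly used in the evaluation of Chebyshev polynomials of the first kind, arXiv preprint, December 2013.

\bibitem{Spa} C. Spandl, Computational complexity of iterated maps on the interval, arXiv:1003.6036.

\end{thebibliography}

\end{document}
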